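# A Short Proof of the Parallel Reduction Theorem for Newton Steps in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract** The Newton step in Model Predictive Control is the solution of an equality constrained optimal control problem. Nielsen and Axehill showed that this problem can be reduced in parallel to one of the same form with any shorter prediction horizon, and that its primal and dual solutions can then be recovered in parallel. Repeating the reduction gives a solution time that is logarithmic in the horizon. This paper gives a short proof of their theorem. The shorter problem is obtained by restricting the control signals to an affine family that contains the optimum. Its convexity is then inherited, and the chain rule identifies its primal and dual solutions at once. The proof needs no Riccati recursion, no formula for a value function and no separate treatment of degenerate subproblems.

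## 1 Introduction

Model Predictive Control (MPC) selects each control signal by solving an optimal control problem on-line. Interior-point and active-set solvers do this through a sequence of Newton steps, each of which is a linear-quadratic control problem with equality constraints only. The Riccati recursion solves such a problem in $\mathcal O(N)$ time, where $N$ is the prediction horizon, see *e.g.* [1]. The recursion is serial, which has motivated methods that divide the horizon between processors.

In [2] the horizon is split into blocks with fixed initial and final states. The value functions of the blocks form a shorter MPC problem, and repeating this gives an $\mathcal O(\log N)$ algorithm. Since a fixed final state can make a block infeasible or degenerate, much of the proof concerns reachability and the choice of dual variables. In [3] the blocks are instead reduced by Riccati factorizations with zero terminal cost. A related route combines partial condensing [4] with the elimination of redundant control signals, see [5] and [6, Sec. 9.3]. Blocks parametrized by their initial state and final dual variable appear in [7, 8] and, more recently, in [9, 10]. In [11] conditional value functions are represented in dual form and combined by an associative scan, and in [12] this algebra is extended to scenario trees.

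The contribution of this paper is a simpler proof of the reduction theorem [2, Thm. 1]. It includes the dual variables and the two properties on which the $\mathcal O(\log N)$ bound rests: the reduced problem satisfies the original assumptions, and its dimensions stay bounded. The direct methods above *eliminate* variables, and so must describe what remains for all boundary values of a block. Here the variables are *restricted*, and it suffices to check that one point, the optimum, survives the restriction.

The ingredients are known. The subproblems are those of [7–10]. That a block needs no more control directions than there are states was observed in [2, 3], and the directions used below are those found in [3]. Restricting controls without loss to a space given by the optimality conditions is also used in model reduction, see [13] and its discussion of Hinze's variational discretization. What is offered as new is the argument in Appendix A.2, which combines these ideas without computing the reduced matrices.

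Throughout, $\mathbb Z_{i,j}=\{i,\dots,j\}$, the range of a matrix $M$ is $\mathcal R(M)$, and sans-serif symbols are stacked vectors. Quadratic functions may have linear and constant terms.

## 2 Problem Formulation

The Newton step is the solution of

$$
\mathcal P(N):\qquad
\begin{aligned}
\underset{X}{\text{minimize}}\quad & J(X)=\sum_{t=0}^{N-1}\ell_t(x_t,u_t)+\ell_N(x_N)\\
\text{subject to}\quad & x_0=\bar x,\\
& x_{t+1}=F_t(x_t,u_t),\quad t\in\mathbb Z_{0,N-1},
\end{aligned}
\tag{1}
$$

where $F_t(x,u)=A_tx+B_tu+a_t$ and each $\ell_t$ is quadratic with Hessian $H_t$. The vector $X$ collects the states $x_t\in\mathbb R^{n_x}$ and the control signals $u_t$. The dimension of $u_t$ may vary with $t$ between $0$ and $n_u$.

**Assumption 1.** $H_t\succeq0$ for $t\in\mathbb Z_{0,N}$, and the control block $H_{u,t}$ of $H_t$ is positive definite for $t\in\mathbb Z_{0,N-1}$.

This is the convexity assumption of [2], and nothing else is assumed. The constraint qualification in [2] holds automatically, and stability, which is imposed there for numerical reasons, is not used.

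The Lagrangian of (1) is

$$
L(X,\lambda)=J(X)+\lambda_0^T(\bar x-x_0)+\sum_{t=0}^{N-1}\lambda_{t+1}^T\big(F_t(x_t,u_t)-x_{t+1}\big).
\tag{2}
$$

The only outside result used is the Lagrange multiplier rule [14, Sec. 4.2.3]: for a differentiable convex objective and affine equality constraints, a feasible $X$ is optimal if and only if $\nabla_XL(X,\lambda)=0$ for some $\lambda$. Feasibility and stationarity together form the KKT system. It consists of the stage equations

$$
\begin{aligned}
x_{t+1}&=F_t(x_t,u_t),\\
\lambda_t&=\nabla_x\ell_t(x_t,u_t)+A_t^T\lambda_{t+1},\\
0&=\nabla_u\ell_t(x_t,u_t)+B_t^T\lambda_{t+1}
\end{aligned}
\tag{3}
$$

for $t\in\mathbb Z_{0,N-1}$, and the boundary conditions

$$
x_0=\bar x,\qquad \lambda_N=\nabla\ell_N(x_N).
\tag{4}
$$

The following fact is standard, see *e.g.* [12, Prop. 1].

**Lemma 1.** *Let Assumption 1 hold. When the states are expressed through the constraints in (1), the objective has a positive definite Hessian in the control signals. The system (3)–(4) has exactly one solution $(X^*,\lambda^*)$.*

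*Proof.* See Appendix A.1.

## 3 Problem decomposition

Choose any $1\le p<N$ and any integers $0=t_0<t_1<\dots<t_p=N$. Block $i\in\mathbb Z_{0,p-1}$ consists of the stages $t_i\le t<t_{i+1}$, and $\mathsf u_i$ denotes its stacked control signals.

### 3.1 Solution of the subproblems

Subproblem $i$ is block $i$ with an initial state $\xi\in\mathbb R^{n_x}$ and a linear terminal cost given by $\mu\in\mathbb R^{n_x}$:

$$
\begin{aligned}
\text{minimize}\quad & \sum_{t=t_i}^{t_{i+1}-1}\ell_t(x_t,u_t)+\mu^Tx_{t_{i+1}}\\
\text{subject to}\quad & x_{t_i}=\xi,\qquad x_{t+1}=F_t(x_t,u_t),\quad t_i\le t<t_{i+1}.
\end{aligned}
\tag{5}
$$

This is an instance of (1) that satisfies Assumption 1. Its KKT system consists of (3) for the stages in the block, together with

$$
x_{t_i}=\xi,\qquad\lambda_{t_{i+1}}=\mu.
\tag{6}
$$

By Lemma 1 this square linear system has a unique solution $z_i(\xi,\mu)$, which contains the states, control signals and dual variables of the block, including both end points. The parameters enter only the right-hand side, so $z_i$ is affine. Write its control part as

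$$
\mathsf u_i=K_i\xi+M_i\mu+k_i.
\tag{7}
$$

Let the columns of $W_i$ be a basis of $\mathcal R(M_i)$, possibly empty. There are at most $n_x$ of them, since $M_i$ has $n_x$ columns.

### 3.2 Construction of the master problem

Start block $i$ in the state $\hat x_i$ and apply the control signals

$$
\mathsf u_i=K_i\hat x_i+W_i\hat u_i+k_i.
\tag{8}
$$

Let $\hat F_i(\hat x_i,\hat u_i)$ be the state reached at time $t_{i+1}$, and let $\hat\ell_i(\hat x_i,\hat u_i)$ be the sum of the stage costs in the block. Then $\hat F_i$ is affine and $\hat\ell_i$ is quadratic. The master problem is

$$
\mathcal P(p):\qquad
\begin{aligned}
\underset{\hat X}{\text{minimize}}\quad & \hat J(\hat X)=\sum_{i=0}^{p-1}\hat\ell_i(\hat x_i,\hat u_i)+\ell_N(\hat x_p)\\
\text{subject to}\quad & \hat x_0=\bar x,\\
& \hat x_{i+1}=\hat F_i(\hat x_i,\hat u_i),\quad i\in\mathbb Z_{0,p-1}.
\end{aligned}
\tag{9}
$$

Its Lagrangian $\hat L(\hat X,\hat\lambda)$ is defined as in (2). Stage $i$ of (9) and the map $z_i$ are computed from the data of block $i$ alone.

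**Theorem 1.** *Let $\mathcal P(N)$ satisfy Assumption 1. For every $1\le p<N$ and every partition into $p$ blocks, the following hold.*

1. *$\mathcal P(p)$ has the form (1) and satisfies Assumption 1. It has $n_x$ states and at most $n_x$ control signals per stage.*
2. *The two problems have the same optimal value, and their solutions satisfy $\hat x_i^*=x_{t_i}^*$ and $\hat\lambda_i^*=\lambda_{t_i}^*$ for $i\in\mathbb Z_{0,p}$.*
3. *The part of $(X^*,\lambda^*)$ in block $i$ is $z_i(\hat x_i^*,\hat\lambda_{i+1}^*)$.*

*Hence both the reduction to $\mathcal P(p)$ and the recovery of $(X^*,\lambda^*)$ from $(\hat X^*,\hat\lambda^*)$ consist of $p$ independent computations, which can be run in parallel.*

*Proof.* See Appendix A.2.

**Remark 1.** The proof uses only that $W_i$ has at most $n_x$ columns, that they are independent, and that $\mathcal R(W_i)\supseteq\mathcal R(M_i)$. The rank of $M_i$ therefore need not be determined. One may take $W_i=I$ if $M_i$ has at most $n_x$ rows, and otherwise the orthonormal factor in a thin QR factorization of $M_i$.

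**Remark 2.** In [2] an additional last block is absorbed into the terminal cost. For this variant, take $t_p<N$ and give the last subproblem the true terminal cost $\ell_N$. Its solution is affine in $\xi$ alone, so (8) becomes $\mathsf u_p=K_p\hat x_p+k_p$. The resulting cost of this block, including $\ell_N$, replaces the terminal cost in (9). The proof is the same, with all states after $t_p$ generated by the dynamics.

### 3.3 Relation to earlier reductions

Nothing in this subsection is needed for the proofs.

The master problem is that of [2] in other control coordinates. To see this, let $R_i\succ0$ be the Hessian that Lemma 1 gives for (5), and let $S_i$ be the matrix through which $\mathsf u_i$ acts on $x_{t_{i+1}}$. Then $M_i=-R_i^{-1}S_i^T$, so $\mathcal R(M_i)$ is a complement of $\ker S_i$. With $W_i$ a basis of $\mathcal R(M_i)$, the variable $\hat u_i$ therefore parametrizes the final states reachable from $\hat x_i$ one-to-one. Each control sequence (8) solves (5) for some $\mu$, so it is the cheapest one that reaches its final state. Thus $\hat\ell_i$ is the fixed-end value function used in [2].

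The saving lies in what has to be proved.

- The proof in [2] parametrizes the reachable final states, determines the null space of the transposed constraint matrix, relates the dual variables of adjacent blocks, and corrects them by a null space element. Problem (5) is always feasible and has unique dual variables, so none of these steps arises.
- The proof in [3] uses the Riccati factorization, an inductive completion of squares, and an orthogonal decomposition of the equation for the feedback gain. Its reduced control Hessian can be singular, which calls for further theory [3, Rem. 4]. Here Assumption 1 is preserved.
- The approach of [11, 12] eliminates the control signals and derives composition formulas for value functions that may take the value $+\infty$. It must then be shown that the inverses in these formulas exist and that semidefiniteness is preserved [12, Lem. 1, Prop. 3]. In [9, 10] the block value functions are derived by parametric Riccati recursions, and the coupling system is treated separately. Here Lemma 1 covers the original problem, the subproblems and the master problem.
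- Partial condensing followed by elimination must separate the control directions that do not affect the final state, minimize over them, and then reconstruct the dual variables. Here the map $z_i$ supplies both the control directions and the whole primal and dual solution.

## 4 Repeated reduction in parallel

By part 1 of Theorem 1, the master problem can itself be reduced, and its control dimension never exceeds $n_x$. The subproblems then form a tree, in which the parent of block $i$ is the block of the master problem that contains stage $i$. The solution of the parent contains $\hat x_i^*$ and $\hat\lambda_{i+1}^*$, which by part 3 are all that the child needs.

In the following, arithmetic is exact, scalar operations have unit cost and, as in [2], communication delays are not counted.

**Corollary 1.** *Let Assumption 1 hold, let $N\ge2$ and put $n=\max(n_x,n_u)$. Then $(X^*,\lambda^*)$ can be computed in $\mathcal O(n^3\log N)$ time on $\lceil N/2\rceil$ processors, with $\mathcal O(n^3N)$ operations in total.*

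*Proof.* See Appendix A.3.

## 5 Parallel computation of the Newton step

Algorithm 1 carries out the reduction and the recovery. Blocks of length two are used for definiteness, and longer blocks can be used when fewer processors are available.

**Algorithm 1** (primal and dual solution of $\mathcal P(N)$)

1. If $N=1$, solve (3)–(4) and return the solution.
2. Split the horizon into $p=\lceil N/2\rceil$ blocks of length at most two.
3. For all $i$ in parallel, compute the affine map $z_i$ and the basis $W_i$, and form $\hat\ell_i$ and $\hat F_i$ from (8).
4. Solve $\mathcal P(p)$ by Algorithm 1.
5. For all $i$ in parallel, evaluate $z_i(\hat x_i^*,\hat\lambda_{i+1}^*)$, and return the result.

## 6 Conclusions

The parallel reduction theorem of Nielsen and Axehill has been proved by restricting the control signals in each block to an affine family that contains the optimum. One argument covers cross terms, affine terms, semidefinite state costs and uncontrollable blocks, and it gives the primal and dual solutions together. The results concern exact arithmetic. No claim is made about rounding errors or about speed relative to existing implementations.

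## A Proofs

### A.1 Proof of Lemma 1

Let $(\delta u_t)$ be a nonzero change of the control signals. The states change by $\delta x_0=0$ and $\delta x_{t+1}=A_t\delta x_t+B_t\delta u_t$, and the second derivative of the objective in this direction is

$$
\sum_{t=0}^{N-1}\begin{bmatrix}\delta x_t\\ \delta u_t\end{bmatrix}^TH_t\begin{bmatrix}\delta x_t\\ \delta u_t\end{bmatrix}+\delta x_N^TH_N\delta x_N .
$$

Every term is nonnegative. At the first $t$ with $\delta u_t\neq0$ one has $\delta x_t=0$, so that term equals $\delta u_t^TH_{u,t}\delta u_t>0$. The Hessian is thus positive definite, and (1) has a unique minimizer $X^*$. By the multiplier rule, (3)–(4) is solvable and every solution has $X=X^*$. Finally, (4) and the second equation in (3) determine $\lambda_N,\dots,\lambda_0$ from $X^*$. ∎

### A.2 Proof of Theorem 1

*The master problem satisfies Assumption 1.* The function $\hat\ell_i$ is a sum of convex quadratics composed with affine maps, so it is convex. Its Hessian in $\hat u_i$ is $W_i^TR_iW_i$, where $R_i\succ0$ is the Hessian that Lemma 1 gives for (5) with $\mu=0$. This is positive definite because the columns of $W_i$, at most $n_x$ in number, are independent. Part 1 follows.

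*The restriction keeps the optimum.* The part of $(X^*,\lambda^*)$ in block $i$ satisfies (3), and it satisfies (6) with $\xi=x_{t_i}^*$ and $\mu=\lambda_{t_{i+1}}^*$. By uniqueness,

$$
(X^*,\lambda^*)\big|_{\text{block }i}=z_i(x_{t_i}^*,\lambda_{t_{i+1}}^*).
\tag{10}
$$

Since $\mathcal R(M_i)\subseteq\mathcal R(W_i)$, a point $(\hat X^\circ,\hat\lambda^\circ)$ can be defined by

$$
\hat x_i^\circ=x_{t_i}^*,\qquad \hat\lambda_i^\circ=\lambda_{t_i}^*,\qquad W_i\hat u_i^\circ=M_i\lambda_{t_{i+1}}^* .
$$

By (7) and (10), the substitution (8) gives the optimal control signals $\mathsf u_i^*$ at this point. They drive block $i$ from $x_{t_i}^*$ along the optimal trajectory to $x_{t_{i+1}}^*$, so $\hat X^\circ$ is feasible in (9).

*The restriction keeps stationarity.* For any $\hat X$, feasible or not, define $X=\Phi(\hat X)$ as follows. Set $x_{t_i}=\hat x_i$ for $i\in\mathbb Z_{0,p}$, take the control signals from (8), and generate the states strictly inside each block by the dynamics. The map $\Phi$ is affine, $\Phi(\hat X^\circ)=X^*$, and $J(\Phi(\hat X))=\hat J(\hat X)$.

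At $X=\Phi(\hat X)$, the constraint residuals in (2) that multiply $\lambda_{t_0},\dots,\lambda_{t_p}$ are exactly the residuals of (9), and all other residuals are zero. Hence

$$
\hat L(\hat X,\hat\lambda^\circ)=L(\Phi(\hat X),\lambda^*)\qquad\text{for all }\hat X .
$$

With $\Phi'$ the Jacobian of $\Phi$, the chain rule gives

$$
\nabla_{\hat X}\hat L(\hat X^\circ,\hat\lambda^\circ)=(\Phi')^T\,\nabla_XL(X^*,\lambda^*)=0 .
$$

Thus $(\hat X^\circ,\hat\lambda^\circ)$ solves the KKT system of (9). By part 1 and Lemma 1 it is the unique solution $(\hat X^*,\hat\lambda^*)$, and $\hat J(\hat X^*)=J(X^*)$. This is part 2, and inserting it in (10) gives part 3. ∎

### A.3 Proof of Corollary 1

Algorithm 1 is correct by Theorem 1 and induction on $N$. After $k$ reductions the horizon is $\lceil N/2^k\rceil$. There are therefore $\lceil\log_2N\rceil$ levels of reduction, with at most $\lceil N/2\rceil$ blocks on each level and at most $N+\lceil\log_2N\rceil$ blocks in total.

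By part 1 of Theorem 1, all state and control dimensions on all levels are at most $n$. Computing $z_i$ thus means solving a nonsingular system of order at most $8n$ with at most $2n+1$ right-hand sides. Gaussian elimination does this, and selects $W_i$ from the columns of $M_i$, in $\mathcal O(n^3)$ operations. Forming $\hat\ell_i$ and $\hat F_i$ and evaluating $z_i$ take a bounded number of products and sums of matrices of size $\mathcal O(n)$. The final problem, with horizon one, also costs $\mathcal O(n^3)$. Summing over the levels gives the time bound, and summing over the blocks gives the operation count. ∎
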